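# GEOMETRIC SUBSPACE UPDATES THAT FIT MANY PARTIAL OBSERVATIONS AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmermann, Peherstorfer and Willcox showed that a $p$-dimensional subspace of $\mathbb R^n$ can be moved along an explicit Grassmann geodesic until it fits one partial observation exactly. We extend their theorem to $k$ observations, each with its own sampling operator. Whenever an explicit Gram operator is nonsingular, one closed-form geodesic annihilates all $k$ residuals simultaneously. We control this Gram operator by the load $\Lambda$, which measures how often a single direction is observed. For arbitrary full-rank least-squares problems whose coefficient vectors have independent uniform directions, the geodesic exists and has length at most $\|\rho\|/(1-\sqrt{\Lambda/p}-\varepsilon)$ with high probability, provided the denominator is positive and $p\ge C\varepsilon^{-4}\log n$. Here $\rho$ collects the relative residuals, which may be of any size. The leading constant is sharp, and a logarithmic lower bound on $p$ is necessary. For small residuals, an iterative variant is almost a nearest exact fit. With volume-sampled masks of size $m$, and under the same assumptions on $p$ and the coefficients, this variant handles any fixed fraction below one of $p(n-p)/(m-p)$ observations, for every initial subspace. Beyond that number, almost no data can be fitted.

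**Key words.** Grassmann manifold; GROUSE; subspace adaptation; masked least-squares; smallest singular value; volume sampling

**AMS subject classifications.** 65F20; 65K10; 15A83; 60B20

## 1. Introduction

Reduced models represent high-dimensional states by elements of a low-dimensional subspace. When new states are observed only in part, one would like to correct the subspace so that it reproduces the observed values, while moving it as little as possible.

For a single observation, Zimmermann, Peherstorfer and Willcox [24, Theorem 3 and Corollary 4] gave a closed-form correction. They computed the least-squares residual along the geodesic of the GROUSE method [3] and found that it vanishes at distance $\arctan(\|r\|/\|\alpha\|)$, where $r$ is the initial residual and $\alpha$ the coefficient vector. A second such update generally destroys the first fit. Directions that have been fitted can be frozen [24, §3.4], but a $p$-dimensional subspace has only $p$ of them.

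A dimension count leaves much more room. The Grassmann manifold has dimension $p(n-p)$, and an observation with $m$ entries imposes $m-p$ conditions. This paper asks how many observations one update can fit, and how far the subspace has to move.

**Main contributions.** The sampling operators may differ between observations. As in [24], each least-squares problem is assumed to have full rank and a nonzero solution.

1. Theorem 3 gives a geodesic that annihilates $k$ residuals of any size at once, whenever a Gram operator is nonsingular. It also gives the residuals along this geodesic. The case $k=1$ is the theorem of [24]. For uniformly random coefficient directions and $p\gg\log n$, it gives a sharp length bound for every family of operators whose load is at most a fixed fraction of $p$.
2. Theorem 5 treats small residuals under a weaker nonsingularity condition. It produces an exact fit whose distance is optimal up to a factor that tends to one with the residuals.
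3. Theorem 7 replaces random coefficients by almost all data. A coordinate-free load of at most $p$ is necessary for nonsingularity. A load of at most $(1-\varepsilon)p$ is sufficient if $p\ge C\varepsilon^{-4}\log n$, and the logarithm cannot be removed.
4. Corollary 8 shows that, for small residuals, random coefficient directions and $p\gg\log n$, volume-sampled masks approach the dimension count. The distance bound is independent of the initial subspace.

The main tool, Lemma 2, extends the classical bounds on the extreme singular values of a Gaussian matrix to arbitrary families of projectors.

**Context and related work.** The step size of [24] also appears in the convergence analysis of Zhang and Balzano [23], which treats one observation at a time. Adaptive DEIM [19, 20] minimizes the residual over a window of snapshots that share their sampling points. For one observation, Dai, Kerman and Milenkovic [11] measure the distance to consistency by a singular value. Lerario and Rosana [18] solve the nearest point problem for certain single Schubert varieties. Here many such conditions are imposed together.

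For coordinate masks, the bare existence of a fit is a matrix completion problem. Bernstein, Blekherman and Sinn [8] give a sufficient condition for generic data in terms of graph cores. Peled [21] determines the independence threshold in the related rigidity problem of fixed dimension. In the dual language of tensor codes, counting conditions are known to be necessary but not sufficient [9]. A rank estimate for tensor products of identically distributed random subspaces with random vectors over finite fields appears in [25, Lemma 3.9]. These results do not bound the distance from a prescribed subspace.

The proof of Lemma 2 combines three known ideas. Haagerup and Thorbjørnsen [17] used the polynomials in (8) for the lower spectral edge of square Gaussian matrices with operator coefficients. Our bound on words of projectors follows Buchholz [10]. Comparison with a smaller standard Gaussian matrix follows Bandeira and van Handel [5]. The general inequalities of [4] apply to our model, but their error term is small only if the projectors have rank much less than $p$. Lemma 2 allows all ranks.

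**Notation and preliminaries.** We write $St(n,p)$ for the $n\times p$ matrices with orthonormal columns and $Gr(n,p)$ for the Grassmann manifold. The distance $\operatorname{dist}$ is the Euclidean norm of the vector of principal angles. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or a tuple of vectors, while $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The pseudoinverse of $X$ is $X^+$, with transpose $X^{+T}$, and $\Pi_X=XX^+$. The constants $C_0,C_1,C_2$ are absolute.

**Organization.** Section 2 formulates the problem and Section 3 solves it. Section 4 applies the results to sampling schemes, and Section 5 concludes. The appendices contain a rescaling lemma and a counterexample.

## 2. Problem statement

We recall the result for one observation, introduce the quantities needed for several, and fix coordinates on the Grassmann manifold.

### 2.1. The update for one observation

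Fix $U_0\in St(n,p)$ and $\mathcal U_0=\operatorname{colspan}U_0$. An *observation* is a pair $(P,b)$ with $P\in St(n,m)$, $b\in\mathbb R^m$ and $p<m\le n$. Mask matrices are the main example. Any operator of full row rank can be brought to this form by a QR decomposition [24, §3.3].

Let $X=P^TU_0$ have rank $p$, and suppose that $\alpha=X^+b$ and $r=b-X\alpha$ are nonzero. Put $a=\alpha/\|\alpha\|$. By [24, Theorem 3], the residual at arc length $s$ along the GROUSE geodesic is

$$
\frac{\|r\|-\|\alpha\|\tan s}{1+\|X^{+T}a\|^2\tan^2 s}\left(\frac r{\|r\|}-\tan (s)\,X^{+T}a\right). \tag{1}
$$

### 2.2. Several observations

Let $(P_j,b_j)$, $j=1,\dots,k$, be observations with $P_j\in St(n,m_j)$. We assume throughout that $X_j=P_j^TU_0$ has rank $p$ and that $\alpha_j=X_j^+b_j\ne0$. Set

$$
r_j=b_j-X_j\alpha_j,\qquad a_j=\frac{\alpha_j}{\|\alpha_j\|},\qquad \rho_j=\frac{P_jr_j}{\|\alpha_j\|},\qquad \rho=(\rho_1,\dots,\rho_k).
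$$

For $\mathcal U=\operatorname{colspan}U$, let $r_j(\mathcal U)=b_j-\Pi_{P_j^TU}b_j$. We seek a point near $\mathcal U_0$ in the feasibility set

$$
\mathcal Z=\{\mathcal U\in Gr(n,p)\mid r_1(\mathcal U)=0,\dots,r_k(\mathcal U)=0\}.
$$

Each observation determines two subspaces of $\mathcal U_0^\perp$,

$$
\operatorname{colspan}(P_j)\cap\mathcal U_0^\perp\ \subset\ (I-U_0U_0^T)\operatorname{colspan}(P_j).
$$

Let $E_j$ and $F_j$ be the orthogonal projectors onto the smaller and the larger one, respectively. Then $E_j=P_j(I-\Pi_{X_j})P_j^T$ has rank $m_j-p$, and $\rho_j\in\operatorname{ran}E_j$. For $x\in\mathcal U_0^\perp$, the vector $x-F_jx$ is orthogonal to the columns of $P_j$, so

$$
P_j^Tx=P_j^TF_jx. \tag{2}
$$

Let $H$ stand for $E$ or $F$. On the tangent space $\mathcal T=\{\Delta\in\mathbb R^{n\times p}\mid U_0^T\Delta=0\}$, define

$$
\mathcal L_H:\mathcal T\to\bigoplus_j\operatorname{ran}H_j,\qquad \mathcal L_H\Delta=(H_j\Delta a_j)_j,\qquad \mathcal L_H^*x=\sum_jx_ja_j^T.
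$$

The *Gram operator* $\mathcal G_H=\mathcal L_H\mathcal L_H^*$ acts by

$$
(\mathcal G_Hx)_j=\sum_l(a_j^Ta_l)H_jx_l.
$$

Let $\sigma_H$ and $\kappa_H$ be the minimum and maximum of $\|\mathcal L_H^*x\|_F$ over $\|x\|=1$. Since $\mathcal L_E^*$ is a restriction of $\mathcal L_F^*$,

$$
\sigma_F\le\sigma_E\le1\le\kappa_E\le\kappa_F\le\sqrt k. \tag{3}
$$

The *load* is $\Lambda_H=\|\sum_jH_j\|_2$. It does not depend on the data $b_j$.

### 2.3. Coordinates on the Grassmann manifold

For $\Delta\in\mathcal T$, write $\mathcal U[\Delta]=\operatorname{colspan}(U_0+\Delta)$. Every subspace whose principal angles with $\mathcal U_0$ are less than $\pi/2$ has this form. Write the compact SVD as $\Delta=\Phi\tan(\Theta)V^T$, with the diagonal entries of $\Theta$ in $(0,\pi/2)$. By [14, §2.5.1],

$$
U(t)=U_0+\big(U_0V(\cos (t\Theta)-I)+\Phi\sin (t\Theta)\big)V^T\in St(n,p) \tag{4}
$$

represents a geodesic $\mathcal U(t)$. If $\cos(t\Theta)$ is nonsingular, then $\mathcal U(t)=\mathcal U[\Delta(t)]$ with $\Delta(t)=\Phi\tan(t\Theta)V^T$. The entries of $\Theta$ are the nonzero principal angles at $t=1$, so

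$$
\operatorname{dist}(\mathcal U_0,\mathcal U[\Delta])=\|\Theta\|_F\le\|\Delta\|_F. \tag{5}
$$

## 3. Solving the simultaneous residual equations

Subsections 3.1 and 3.2 provide the two ingredients of the main theorem, which follows in Subsection 3.3. Subsection 3.4 addresses optimality of the distance, and Subsection 3.5 treats coefficients that are not random.

### 3.1. A closed-form residual for updates of any rank

Put $D_j=X_j^+P_j^T$.

**LEMMA 1.** *Let $\Delta\in\mathcal T$ be such that $I+D_j\Delta$ is nonsingular. Define*

$$
T_j=(I-\Pi_{X_j})P_j^T\Delta(I+D_j\Delta)^{-1},\qquad W_j=I+T_j(X_j^TX_j)^{-1}T_j^T.
$$

*Then*

$$
r_j(\mathcal U[\Delta])=(I-X_j^{+T}T_j^T)\,W_j^{-1}(r_j-T_j\alpha_j). \tag{6}
$$

*The squared norm of this vector is $(r_j-T_j\alpha_j)^TW_j^{-1}(r_j-T_j\alpha_j)$. In particular, it vanishes if and only if $T_j\alpha_j=r_j$.*

*Proof.* We omit $j$. We have $P^T(U_0+\Delta)=(X+T)(I+D\Delta)$ and $X^TT=0$. Hence the sampled subspace is $\operatorname{colspan}(X+T)$, which has dimension $p$.

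Choose $N\in St(m,m-p)$ with $N^TX=0$, and let $Y=(I-X^{+T}T^T)N$. Multiplying out gives

$$
(X+T)^TY=0,\qquad Y^TY=N^TWN,\qquad Y^Tb=N^T(r-T\alpha).
$$

Thus $Y$ is a basis of the orthogonal complement of the sampled subspace. The residual is therefore $Y(Y^TY)^{-1}Y^Tb$, with squared norm $b^TY(Y^TY)^{-1}Y^Tb$. The space $\operatorname{colspan}N$ is invariant under $W$ and contains $r-T\alpha$. On this space $N(N^TWN)^{-1}N^T=W^{-1}$, which gives both formulas. ∎

### 3.2. The spectrum of the Gram operator

The next lemma uses only that the $H_j$ are nonzero orthogonal projectors on a space of dimension $\nu=n-p$.

**LEMMA 2.** *Let $H_1,\dots,H_k$ be such projectors, and let $\Lambda=\|\sum_jH_j\|_2$. Let $a_1,\dots,a_k$ be independent and uniform on the unit sphere of $\mathbb R^p$. Suppose that $\varepsilon>0$,*

$$
\beta:=\sqrt{\Lambda/p}+\varepsilon<1,\qquad p\ge C_0\varepsilon^{-4}\log n.
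$$

*Then, with probability at least $1-n^{-2}$,*

$$
(1-\beta)\|x\|\le\Big\|\sum_jx_ja_j^T\Big\|_F\le(1+\beta)\|x\|\qquad\text{for all }x\in\bigoplus_j\operatorname{ran}H_j.
$$

We use two published facts.

- A positive semidefinite matrix whose trace is an integer not less than its rank is a sum of orthogonal projectors [15]. Over the reals, this follows from the Schur–Horn theorem.
- Let $G$ be a $p\times L$ standard Gaussian matrix with $L\le p$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie in $[\sqrt p-\sqrt L-t,\sqrt p+\sqrt L+t]$ [12, Theorem II.13].

*Proof.* **Step 1: reduction to constant load.** Set

$$
L=\lceil\max(\Lambda,\varepsilon^2p/64)\rceil+1,\qquad u=\sqrt{L/p}.
$$

For $C_0$ large, $\varepsilon/8\le u\le\sqrt{\Lambda/p}+\varepsilon/4<1$. The matrix $LI-\sum_jH_j\succeq I$ has integer trace. By the first fact, we can append projectors to the family so that $\sum_jH_j=LI$.

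For the enlarged family, take independent standard Gaussian vectors $g_j\in\mathbb R^p$ and define $Mx=\sum_jx_jg_j^T$. The domain of $M$ has dimension $\nu L$, and

$$
\mathbb E\,M^*M=pI,\qquad \mathbb E\,MM^*=LI.
$$

In the special case of $L$ projectors on a one-dimensional space, $M$ is the Gaussian matrix $G$ above. We compare $M$ with $G$.

**Step 2: comparison of pairings.** With $j_{q+1}=j_1$,

$$
\operatorname{tr}(M^*M)^q=\sum_{j_1,\dots,j_q}\ \sum_{s_1,\dots,s_q}\operatorname{tr}(H_{j_1}\cdots H_{j_q})\prod_{i=1}^q(g_{j_i})_{s_i}(g_{j_{i+1}})_{s_i}.
$$

Wick's formula writes the expectation as $\sum_\pi w_M(\pi)$, where $\pi$ runs over the pairings of the $2q$ letters of $(M^*M)^q$. A pairing forces equalities among the indices. Suppose it divides the $s$-indices into $c'$ classes and the $j$-indices into $c$ classes. Then

$$
w_M(\pi)=p^{c'}\operatorname{tr}\sum_{j\text{ constant on classes}}H_{j_1}\cdots H_{j_q},\qquad w_G(\pi)=p^{c'}L^c.
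$$

We claim that the matrix sum has spectral norm at most $L^c$. For each class, introduce an auxiliary tensor factor with orthonormal basis $e_0,e_1,e_2,\dots$. Assign to each position the following operator on $\mathbb R^\nu$ and the factor of its class.

| Position within its class | Operator | Norm |
|---|---|---|
| only element | $\sum_jH_j\otimes e_0e_0^T$ | $L$ |
| first of several | $\sum_jH_j\otimes e_0e_j^T$ | $\sqrt L$ |
| intermediate | $\sum_jH_j\otimes e_je_j^T$ | $1$ |
| last of several | $\sum_jH_j\otimes e_je_0^T$ | $\sqrt L$ |

The matrix sum is the compression of the ordered product of these operators to $\mathbb R^\nu\otimes e_0^{\otimes c}$. Each class contributes $L$ to the product of the norms. This proves the claim, and therefore

$$
|w_M(\pi)|\le\nu\, w_G(\pi). \tag{7}
$$

**Step 3: removal of adjacent pairs.** Define

$$
\phi_0=1,\qquad\phi_1(x)=x-p,\qquad\phi_{q+1}(x)=(x-p-L)\phi_q(x)-pL\,\phi_{q-1}(x). \tag{8}
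$$

Give the edge $\{i,i+1\}$ of the path on $\{1,\dots,2q\}$ the weight $c_i$, where $c_i=p$ for odd $i$ and $c_i=L$ for even $i$. Then

$$
\phi_q(x)=\sum_{\mathcal D}(-1)^{|\mathcal D|}\Big(\prod_{\{i,i+1\}\in\mathcal D}c_i\Big)x^{q-|\mathcal D|},
$$

where $\mathcal D$ runs over the sets of disjoint edges. Indeed, the matching polynomials of the initial segments satisfy $\mu_{i+1}(s)=s\mu_i(s)-c_i\mu_{i-1}(s)$. Eliminating the odd indices gives (8) for $\phi_q(s^2)=\mu_{2q}(s)$.

The weight $w_M(\pi)$ is the expected trace of the word in which each pair of $\pi$ carries its own independent copy of $M$. An adjacent pair can thus be averaged out first, which gives $c_iI$. Consequently,

$$
\sum_{\pi\supset\mathcal D}w_M(\pi)=\Big(\prod_{\{i,i+1\}\in\mathcal D}c_i\Big)\,\mathbb E\operatorname{tr}(M^*M)^{q-|\mathcal D|}.
$$

By inclusion–exclusion, $\mathbb E\operatorname{tr}\phi_q(M^*M)$ is the sum of $w_M(\pi)$ over the pairings that contain no edge of the path. The same holds for $G$. With $f_q=(pL)^{-q/2}\phi_q$, inequality (7) yields

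$$
\mathbb E\operatorname{tr}f_q(M^*M)\le\nu\,\mathbb E\operatorname{tr}f_q(G^TG). \tag{9}
$$

**Step 4: growth of the polynomials.** For $x\ge0$, put

$$
z=\frac{x-p-L}{2\sqrt{pL}},\qquad\theta=\operatorname{arcosh}\max(1,|z|).
$$

By (8), $f_q(x)=\mathsf U_q(z)+u\,\mathsf U_{q-1}(z)$, where $\mathsf U_q$ is the Chebyshev polynomial of the second kind. For even $q$,

$$
|f_q(x)|\le(2q+1)e^{q\theta},\qquad f_q(x)\ge\cosh (q\theta)\quad\text{if }|z|>1. \tag{10}
$$

The first bound follows from $|\mathsf U_q(z)|\le(q+1)e^{q\theta}$. For the second, $u\le1$ gives

$$
f_q(x)\ge\frac{\sinh((q+1)\theta)-\sinh (q\theta)}{\sinh\theta}\ge\cosh(q\theta).
$$

In particular, $f_q(x)+2q+1\ge0$ for all $x\ge0$.

Let $\xi$ be the distance from $\sqrt{x/p}$ to the interval $[1-u,1+u]$. The quantity $2u(\cosh\theta-1)$ equals $\xi(2+2u+\xi)$ above this interval. Below it, the quantity equals $\xi(2-2u-\xi)$, with $\xi\le1-u$. Hence

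$$
\xi^2\le2u(\cosh\theta-1)\le4\xi+\xi^2.
$$

Put $\theta_0=\varepsilon/(5\sqrt u)<1$. We obtain

$$
\xi\ge\varepsilon/4\ \Longrightarrow\ \theta\ge\theta_0,\qquad\text{and always}\qquad\theta^2\le8\xi/u. \tag{11}
$$

The first assertion uses $2(\cosh\theta_0-1)\le1.1\,\theta_0^2$. The second uses $2(\cosh\theta-1)\ge\theta^2$ when $\xi\le1$, and $2(\cosh\theta-1)\ge\theta^4/12$ when $\xi>1$.

**Step 5: the tail bound.** Choose an even $q$ such that $\omega=q\theta_0$ lies in $[40\log n,40\log n+2]$. For $C_0$ large, $2q+1\le p$ and $10^4\omega/(\varepsilon^4p)\le1/4$.

Let $\tau$ be the largest value of $\sqrt p\,\xi$ over the eigenvalues of $G^TG$. The second fact gives $\mathbb P(\tau>t)\le2e^{-t^2/2}$, so $\mathbb Ee^{\tau^2/4}\le3$. By (11), each of these eigenvalues satisfies

$$
q\theta\le\frac\omega2+\frac{q\theta^2}{2\theta_0}\le\frac\omega2+\frac{100\,\omega\tau}{\varepsilon^2\sqrt p}\le\frac\omega2+\frac{10^4\omega^2}{\varepsilon^4p}+\frac{\tau^2}4\le\frac{3\omega}4+\frac{\tau^2}4.
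$$

Apply Markov's inequality to the nonnegative variable $\operatorname{tr}f_q(M^*M)+(2q+1)\nu L$. By (9)–(11), the probability that some eigenvalue of $M^*M$ has $\xi\ge\varepsilon/4$ is at most

$$
\frac{\nu L(2q+1)(3e^{3\omega/4}+1)}{\cosh\omega}\le8n^3e^{-\omega/4}\le\tfrac12n^{-2}.
$$

Outside this event, $\|Mx\|_F/\sqrt p$ differs from $1$ by at most $\sqrt{\Lambda/p}+\varepsilon/2$ for every unit $x$.

Finally, restrict $M$ to the original summands and realize $a_j$ as $g_j/\|g_j\|$. There are $k\le\Lambda\nu\le n^2$ such summands. Apply the second fact to each single column $g_j$. With probability at least $1-\frac12n^{-2}$, all ratios $\|g_j\|/\sqrt p$ lie within $\varepsilon/8$ of $1$. Since $\sum_jx_ja_j^T=M\big((x_j/\|g_j\|)_j\big)$, the lemma follows. ∎

### 3.3. One geodesic that annihilates all residuals

We can now prove the main theorem.

**THEOREM 3.** *In the setting of Subsection 2.2, whenever $\sigma_F>0$, define*

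$$
x=\mathcal G_F^{-1}\rho,\qquad\Delta=\sum_jx_ja_j^T=\Phi\tan(\Theta)V^T,
$$

*and let $\mathcal U(t)$ be the geodesic (4).*

1. *If $\sigma_F>0$, then $r_j(\mathcal U(t))$ is given by (6), with $\Delta(t)=\Phi\tan(t\Theta)V^T$ in place of $\Delta$, for all real $t$ outside a discrete set. For every $t\in[0,1]$,*
$$
r_j(\mathcal U(t))=(I-\Pi_{P_j^TU(t)})\,P_j^T\Phi\big(\tan\Theta-\tan (t\Theta)\big)V^T\alpha_j. \tag{12}
$$

2. *If $\sigma_F>0$, then $\mathcal U^*=\mathcal U(1)$ belongs to $\mathcal Z$. The vectors $y_j=(U_0+\Delta)\alpha_j\in\mathcal U^*$ satisfy $P_j^Ty_j=b_j$, and*
$$
\operatorname{dist}(\mathcal U_0,\mathcal U^*)=\|\Theta\|_F,\qquad\|\tan\Theta\|_F^2=\langle\rho,\mathcal G_F^{-1}\rho\rangle.
$$

3. *Fix $U_0$ and $P_1,\dots,P_k$, and let the directions $a_j$ be independent and uniform. Suppose that $\varepsilon>0$, $\sqrt{\Lambda_F/p}+\varepsilon<1$ and $p\ge C_0\varepsilon^{-4}\log n$. With probability at least $1-n^{-2}$, we have $\sigma_F>0$ and, simultaneously for all residuals $r_j$ and all lengths $\|\alpha_j\|$,*
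$$
\operatorname{dist}(\mathcal U_0,\mathcal U^*)\le\|\tan\Theta\|_F\le\frac1{1-\sqrt{\Lambda_F/p}-\varepsilon}\Bigg(\sum_{j=1}^k\frac{\|r_j\|^2}{\|\alpha_j\|^2}\Bigg)^{1/2}. \tag{13}
$$

*Proof.* By construction, $\Delta\in\mathcal T$ and $\mathcal L_F\Delta=\rho$. Equation (2) gives

$$
P_j^T\Delta\alpha_j=\|\alpha_j\|P_j^TF_j\Delta a_j=\|\alpha_j\|P_j^T\rho_j=r_j.
$$

Thus $P_j^Ty_j=b_j$. Also $\|\Delta\|_F^2=\langle x,\mathcal G_Fx\rangle=\langle\rho,\mathcal G_F^{-1}\rho\rangle$. Together with (5), this proves statement 2.

For $t\in[0,1]$, write

$$
b_j=P_j^T(U_0+\Delta(t))\alpha_j+P_j^T(\Delta-\Delta(t))\alpha_j.
$$

The first term lies in $\operatorname{colspan}(P_j^TU(t))$, which proves (12). Lemma 1 applies to $\Delta(t)$ whenever $\det\cos(t\Theta)\cdot\det(D_jU(t))\ne0$. This product is analytic in $t$ and equals $1$ at $t=0$, so its zeros form a discrete set. This proves statement 1.

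Finally, Lemma 2 gives $\sigma_F\ge1-\sqrt{\Lambda_F/p}-\varepsilon$ on an event that depends only on the directions. Statement 2 gives $\|\tan\Theta\|_F\le\|\rho\|/\sigma_F$, and (13) follows. ∎

*Remark 4.* (a) For $k=1$, we have $\mathcal G_F=I$, so $\Delta=\rho_1a_1^T$ and $\Theta=\arctan(\|r_1\|/\|\alpha_1\|)$. Moreover, $D_1\Delta=0$ and $T_1=\tan(t\Theta)r_1a_1^T/\|r_1\|$. Hence (4) is the GROUSE geodesic and (6) becomes (1). Statements 1 and 2 thus contain the theorem of [24] with no added hypothesis. They also apply whenever the $a_j$ are linearly independent. For $k>1$, the geodesic need not follow the direction of steepest descent.

(b) The constant in (13) is asymptotically attained. Take $n=p+1$, $P_j=I$ and $k/p\to y\in(0,1)$. Then $E_j=F_j$ and $\Lambda_F=k$, and $\mathcal L_F^*$ can be identified with the matrix $(a_1,\dots,a_k)$. Its smallest singular value tends to $1-\sqrt y$ [2]. Choose $\rho$ small and along the corresponding singular vector. By Theorem 5 below, no other update has a better leading constant.

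(c) Exact uniformity of the directions is not needed. Since $\sum_j\|H_j\Delta\|_F^2\le\Lambda_H\|\Delta\|_F^2$, moving each $a_j$ by at most $\zeta$ changes $\sigma_H$ by at most $\zeta\sqrt{\Lambda_H}$.

### 3.4. Almost nearest updates

Theorem 3 keeps the coefficients $\alpha_j$ fixed, and so imposes up to $m_j$ conditions per observation. If the coefficients may change, only $m_j-p$ conditions remain and $E$ takes the place of $F$. The equations become nonlinear. We solve them by an iteration of the type used by Graves [16].

Let $\gamma\in(0,1]$ be the smallest singular value among all $X_j$. For $\Delta\in\mathcal T$ with $\|\Delta\|_F\le\gamma/2$, define

$$
K_j(\Delta)=\Delta(I+D_j\Delta)^{-1},\qquad h(\Delta)=\big(E_jK_j(\Delta)D_j\Delta a_j\big)_j.
$$

**THEOREM 5.**

1. *Suppose that $\sigma_E>0$. Set*
$$
\delta=\langle\rho,\mathcal G_E^{-1}\rho\rangle^{1/2},\qquad\eta=\frac{\kappa_F\delta}{\sigma_E\gamma},
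$$
*and assume $\eta\le1/24$. Starting from $0$, the iteration $\Delta\mapsto\mathcal L_E^+(\rho+h(\Delta))$ converges with contraction factor at most $12\eta$. Its limit $\Delta^\sharp$ satisfies $\mathcal U[\Delta^\sharp]\in\mathcal Z$ and*
$$
\frac{\delta}{1+3\eta}\le\operatorname{dist}(\mathcal U_0,\mathcal Z)\le\operatorname{dist}(\mathcal U_0,\mathcal U[\Delta^\sharp])\le(1+4\eta)\delta. \tag{14}
$$

2. *Suppose that $\sigma_E=0$. Then there are a constant $c>0$ and data with the same $\alpha_j$ and arbitrarily small $\rho\ne0$, such that every point of $\mathcal Z$ is at distance at least $c\|\rho\|^{1/2}$ from $\mathcal U_0$.*

Thus $\sigma_E>0$ is exactly the condition under which all small residuals can be removed by a proportionally small update.

*Proof.* We have $P_jT_j=E_jK_j(\Delta)$ and $K_j(\Delta)=\Delta-K_j(\Delta)D_j\Delta$. For $\|\Delta\|_F\le\gamma/2$, Lemma 1 therefore gives

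$$
\mathcal U[\Delta]\in\mathcal Z\iff\mathcal L_E\Delta=\rho+h(\Delta). \tag{15}
$$

Let $\|\Delta\|_F,\|\Delta'\|_F\le R\le\gamma/2$. Since $\|D_j\|_2\le1/\gamma$, we have $\|K_j(\Delta)\|_2\le2\|\Delta\|_F$. The difference

$$
K_j(\Delta)-K_j(\Delta')=(I+\Delta D_j)^{-1}(\Delta-\Delta')(I+D_j\Delta')^{-1}
$$

has spectral norm at most $4\|\Delta-\Delta'\|_F$. By (2), $\|(D_j\Delta a_j)_j\|\le\kappa_F\|\Delta\|_F/\gamma$ for every tangent vector. Combining these estimates gives

$$
\|h(\Delta)\|\le\frac{2\kappa_F}\gamma\|\Delta\|_F^2,\qquad\|h(\Delta)-h(\Delta')\|\le\frac{6\kappa_FR}\gamma\|\Delta-\Delta'\|_F. \tag{16}
$$

On statement 1: We may assume $\delta>0$. Note that $\|\mathcal L_E^+\rho\|_F=\delta$, and that $\delta\le\eta\gamma$ by (3). On the ball of radius $R=2\delta$, the iteration has Lipschitz constant at most $12\eta\le1/2$. The image of a point $\Delta$ of this ball has norm at most

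$$
\delta+2\eta\|\Delta\|_F^2/\delta\le4\delta/3.
$$

The contraction principle gives a fixed point $\Delta^\sharp$ of norm at most $4\delta/3$. Using the same estimate once more gives $\|\Delta^\sharp\|_F\le(1+4\eta)\delta$. As $\mathcal L_E\mathcal L_E^+=I$, the fixed point satisfies (15). The upper bounds in (14) follow from (5).

For the lower bound, it suffices to consider $\mathcal U\in\mathcal Z$ at a distance $d\le\delta$ from $\mathcal U_0$. Since $\delta\le\eta$, we have $\mathcal U=\mathcal U[\Delta]$ with $\|\Delta\|_F\le(1+\eta^2)d$. Apply $\mathcal L_E^+$ to (15), and use that $\mathcal L_E^+\mathcal L_E$ is an orthogonal projector. This gives

$$
\delta\le\|\Delta\|_F\big(1+2\eta\|\Delta\|_F/\delta\big)\le(1+3\eta)d.
$$

On statement 2: Take a unit vector $x\in\ker\mathcal L_E^*$ and $s>0$. The data $b_j=X_j\alpha_j+s\|\alpha_j\|P_j^Tx_j$ have coefficients $\alpha_j$ and $\rho=sx$. If $\mathcal U[\Delta]\in\mathcal Z$ and $\|\Delta\|_F\le\gamma/2$, then (15) and (16) imply

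$$
s=-\langle x,h(\Delta)\rangle\le2\kappa_F\|\Delta\|_F^2/\gamma.
$$

Every subspace at distance $d\le\gamma/4$ from $\mathcal U_0$ is of the form $\mathcal U[\Delta]$ with $\|\Delta\|_F\le2d$. The claim follows. ∎

*Remark 6.* Suppose that $\sigma_F>0$ and $\eta\le1/24$. Since $\delta\ge\|\rho\|/\kappa_F$, the closed-form update of Theorem 3 is within a factor $(1+3\eta)\kappa_F/\sigma_F$ of the optimal distance. For $k=1$, this factor is $1+3\|r_1\|/(\gamma\|\alpha_1\|)$. This bounds the possible loss noted in [24, footnote 3].

### 3.5. The general case

Whether $\sigma_H$ is positive does not depend on the inner product on $\mathcal U_0^\perp$. The corresponding *coordinate-free load* is

$$
\ell_H=\max_{0\ne\mathcal V\subset\mathcal U_0^\perp}\frac{\sum_j\dim(\mathcal V\cap\operatorname{ran}H_j)}{\dim\mathcal V}.
$$

Taking the trace of $\sum_jH_j$ against the projector onto $\mathcal V$ shows that $\ell_H\le\Lambda_H$.

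**THEOREM 7.** *Fix $U_0$ and $P_1,\dots,P_k$. Let $H$ be $E$ or $F$, and let $0<\varepsilon<1$.*

1. *If $\ell_H>p$, then $\sigma_H=0$ for all data.*
2. *If $\ell_H\le(1-\varepsilon)p$ and $p\ge C_1\varepsilon^{-4}\log n$, then $\sigma_H>0$ for all data outside a proper algebraic subset.*

*Moreover, for every $p$ there is a configuration with $n\le2^{8p+2}$ and $\Lambda_E=\Lambda_F\le2+p/2$ in which $\sigma_E=\sigma_F=0$ for all data.*

The last assertion shows that $\log n$ cannot be replaced by $o(\log n)$, either here or in Theorem 3.

*Proof.* The operator $\mathcal L_H^*$ maps $\bigoplus_j(\mathcal V\cap\operatorname{ran}H_j)$ into $\mathcal V\otimes\mathbb R^p$. If $\ell_H>p$, the first space has the larger dimension for some $\mathcal V$. This proves statement 1.

For statement 2, Lemma 9 in Appendix A gives an invertible map $A$ on $\mathcal U_0^\perp$ such that the projectors onto the spaces $A\operatorname{ran}H_j$ have load at most $(1-\varepsilon/2)p$. Apply Lemma 2 to these projectors, with $\varepsilon/8$ in place of $\varepsilon$. It provides directions for which $(x_j)_j\mapsto\sum_jAx_ja_j^T$ is injective on $\bigoplus_j\operatorname{ran}H_j$.

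Hence some maximal minor of the map $(x_j)_j\mapsto\sum_jx_j\alpha_j^T$ is a nonzero polynomial in the $\alpha_j$. The maps $b_j\mapsto\alpha_j$ are linear and surjective, so this minor is also a nonzero polynomial in the data.

The configuration in the last assertion is constructed in Appendix B. ∎

## 4. Application to sampling in adaptive model reduction

We now express the load in terms of the number of observations, each of which has $m$ entries.

### 4.1. Prescribed masks

Suppose that the $P_j$ are masks, that no coordinate is observed more than $d$ times, and that $\chi=\max_j\|X_j\|_2<1$. The matrix $Y_j=(I-U_0U_0^T)P_j$ satisfies $Y_j^TY_j=I-X_jX_j^T$. Hence $F_j\preceq Y_jY_j^T/(1-\chi^2)$, and

$$
\Lambda_F\le\frac d{1-\chi^2}.
$$

Evenly distributed masks have $d=\lceil km/n\rceil$. When $\chi$ is small, Theorem 3 therefore covers close to $pn/m$ observations. For $d\le p$, the existence of some fit for generic data is elementary, since one can solve for the basis row by row; compare [8, Corollary 4.5]. Theorem 3 adds the geodesic, the residuals and the length bound. The next subsection goes beyond the row-by-row range.

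### 4.2. Sampling up to the dimension count

Algorithm 1 of [24] samples $p$ interpolation points together with additional uniformly chosen points. Consider the following randomized version. Draw a set $I$ of $p$ rows with probability $\det((U_0)_I)^2$, and add $m-p$ further rows uniformly without replacement. By the Cauchy–Binet formula, the resulting set $J$ has probability

$$
\det(X_J^TX_J)\Big/\binom{n-p}{m-p},\qquad X_J=(U_0)_J.
$$

This is *volume sampling* [1, 13]. It always produces a matrix $X_J$ of rank $p$.

**COROLLARY 8.** *Let $U_0\in St(n,p)$ be arbitrary and let $p<m\le n$. Let $y,\varepsilon>0$ satisfy*

$$
s_0:=1-\sqrt y-\varepsilon>0,\qquad p\ge C_2\varepsilon^{-4}\log n.
$$

*In statements 1 and 2, let the directions $a_j$ be uniform, and let all directions and operators be independent.*

1. *Suppose the masks are volume-sampled and $k\le y\,p(n-p)/(m-p)$. Then $\sigma_E\ge s_0$ with probability at least $1-2n^{-2}$. On this event, whenever $\|\rho\|\le\gamma s_0^2/(24\sqrt k)$, Theorem 5 yields an exact fit that satisfies (14) and lies at distance at most $(1+4\eta)\|\rho\|/s_0$ from $\mathcal U_0$.*

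2. *Suppose the $P_j$ are uniform on $St(n,m)$, $m\le n-p$ and $k\le y\,p(n-p)/m$. Then $\sigma_F\ge s_0$ with probability at least $1-2n^{-2}$. On this event, Theorem 3 yields an exact fit at distance at most $\|\rho\|/s_0$, for residuals of any size.*

3. *If $k>p(n-p)/(m-p)$, then for any operators $P_j\in St(n,m)$, the set $\mathcal Z$ is empty for almost all data.*

*Proof.* On statement 1: Let $z\in\mathcal U_0^\perp$ be a unit vector, and let $\tilde X_J$ consist of the rows $J$ of $(U_0,z)$. For the mask with index set $J$,

$$
z^TE_jz=\|(I-\Pi_{X_J})z_J\|^2=\frac{\det(\tilde X_J^T\tilde X_J)}{\det(X_J^TX_J)}.
$$

The numerator vanishes whenever the denominator does. Since $(U_0,z)$ has orthonormal columns, the Cauchy–Binet formula gives

$$
\mathbb E\,z^TE_jz=\binom{n-p-1}{m-p-1}\Big/\binom{n-p}{m-p}=\frac{m-p}{n-p}.
$$

Hence $\mu:=\|\mathbb E\sum_jE_j\|_2\le yp$.

For a sum of independent positive semidefinite $n\times n$ matrices of norm at most one, the matrix Chernoff inequality [22, Theorem 1.1] gives

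$$
\mathbb P(\Lambda_E\ge t)\le n\,e^{t-\mu}(\mu/t)^t\le n\,e^{-(\sqrt t-\sqrt\mu)^2},\qquad t\ge\mu.
$$

Thus $\sqrt{\Lambda_E/p}\le\sqrt y+\varepsilon/2$ with probability at least $1-n^{-2}$. Condition on the masks and apply Lemma 2 with $\varepsilon/2$ to obtain $\sigma_E\ge s_0$. Finally, $\delta\le\|\rho\|/s_0$ and $\kappa_F\le\sqrt k$, so the assumed bound on $\rho$ gives $\eta\le1/24$.

On statement 2: Almost surely, $X_j$ has rank $p$ and $F_j$ has rank $m$. The distribution of $F_j$ is invariant under orthogonal maps of $\mathcal U_0^\perp$, so $\mathbb EF_j=\frac m{n-p}(I-U_0U_0^T)$. The same argument now gives $\sigma_F\ge s_0$.

On statement 3: The tuples $(\mathcal U,y_1,\dots,y_k)$ with all $y_j\in\mathcal U$ form a manifold of dimension $p(n-p)+kp<km$. Its image under the smooth map to $(P_j^Ty_j)_j\in\mathbb R^{km}$ has measure zero. ∎

## 5. Summary and conclusion

The residual-annihilating geodesic of [24] extends from one observation to many observations with different operators. For $p\gg\log n$ and almost all data, the construction works when the coordinate-free load is at most $(1-\varepsilon)p$, and its Gram operator is singular when that load exceeds $p$. For uniformly random coefficient directions, fitting all observations together multiplies the relative residual by at most $(1-\sqrt{\Lambda_F/p})^{-1}$ in the distance bound, to leading order. With volume sampling, the iterative variant approaches the dimension count for every initial subspace.

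Three limitations remain. The iterative variant, which is needed near the dimension count, is guaranteed only for small residuals. We do not know whether the power $\varepsilon^{-4}$ is optimal. The absolute constants in the probabilistic statements are large, so for small $p$ one should compute $\sigma_E$ or $\sigma_F$ and use the deterministic parts of Theorems 3 and 5.

## Appendix A. Rescaling a family of subspaces

The following is a variant of the scaling results of Barthe [6] and of Bennett, Carbery, Christ and Tao [7]. The proof follows their method.

**LEMMA 9.** *Let $\mathcal W_j\subset\mathbb R^\nu$ be nonzero subspaces with $\sum_j\dim(\mathcal W_j\cap\mathcal V)\le\ell\dim\mathcal V$ for every subspace $\mathcal V$. For each $\ell'>\ell$, there is an invertible $A$ such that the orthogonal projectors onto the spaces $A\mathcal W_j$ have sum at most $\ell'I$.*

*Proof.* Choose bases $V_j\in St(\nu,d_j)$ of the $\mathcal W_j$. For positive definite $Q$, set

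$$
\psi(Q)=\sum_j\log\det(V_j^TQV_j)-\ell'\log\det Q+\operatorname{tr}Q.
$$

We first show that $\psi$ attains its minimum. Call index sets $B_j\subset\{1,\dots,\nu\}$ with $|B_j|=d_j$ *admissible* if

$$
\sum_j|B_j\cap\{1,\dots,i\}|\le\ell i\quad\text{for all }i.
$$

Given an orthogonal matrix $O=(o_1,\dots,o_\nu)$, let $B_j$ consist of the indices $i$ at which $\dim(\mathcal W_j\cap\operatorname{span}(o_1,\dots,o_i))$ increases. These sets are admissible by assumption. An echelon basis shows that the rows $B_j$ of $O^TV_j$ form a nonsingular matrix. By continuity and compactness, there is $c>0$ such that

$$
\max_{(B_j)\text{ admissible}}\ \prod_j\det\big((O^TV_j)_{B_j}\big)^2\ge c\quad\text{for every orthogonal }O.
$$

Write $Q=O\operatorname{diag}(q_i)O^T$ with $q_1\le\dots\le q_\nu$. Choose maximizing sets $B_j$, and let $n_i$ count those that contain $i$. The Cauchy–Binet formula gives

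$$
\sum_j\log\det(V_j^TQV_j)\ge\log c+\sum_in_i\log q_i.
$$

The partial sums of $n_i-\ell$ lie in $[-\ell\nu,0]$. Summation by parts therefore gives $\sum_i(n_i-\ell)\log q_i\ge-\ell\nu\max(0,\log q_\nu)$. Consequently,

$$
\psi(Q)\ge\log c+\sum_i\big(q_i-(\ell'-\ell)\log q_i\big)-\ell\nu\max(0,\log q_\nu).
$$

The right-hand side tends to infinity as $q_1\to0$ or $q_\nu\to\infty$. Hence a minimizer $Q=A^TA$ exists.

Differentiating $\psi(A^T(I+tS)A)$ at $t=0$, for all symmetric $S$, gives

$$
\sum_j\Pi_{AV_j}=\ell'I-AA^T\preceq\ell'I.\qquad∎
$$

## Appendix B. Addendum to Subsection 3.5

We construct the configuration announced in Theorem 7.

For $Z\in\mathbb R^{p\times4}$, let $v(Z)$ list all monomials of degree at most $4p-1$ in the entries of $Z$. There are $N=\binom{8p-1}{4p-1}$ of them, while the number of monomials of degree at most $4p$ is $2N$. In $\mathcal W=\mathbb R^4\otimes\mathbb R^N$, define

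$$
x_j(Z)=-(Z^Te_j)\otimes v(Z)\quad(1\le j\le p),\qquad x_{p+i}(Z)=e_i\otimes v(Z)\quad(1\le i\le4).
$$

Let $\mathcal W_j$ be the span of all values of $x_j$. Then $\dim\mathcal W_j\le2N$ for $j\le p$, and $\dim\mathcal W_{p+i}=N$. Thus

$$
\sum_j\dim\mathcal W_j\le(1+p/2)\dim\mathcal W.
$$

For $(\alpha_1,\dots,\alpha_{p+4})=(I_p,Z)$, we have the identity

$$
\sum_jx_j(Z)\alpha_j^T=0. \tag{17}
$$

To turn the bound on the total dimension into a bound on the load, choose a proper subspace $\mathcal V\subsetneq\mathcal W$ that minimizes

$$
\mu(\mathcal V)=\frac{\sum_j\dim((\mathcal W_j+\mathcal V)/\mathcal V)}{\dim(\mathcal W/\mathcal V)}.
$$

The minimum $\mu$ is at most $\mu(0)\le1+p/2$. Let $\overline{\mathcal W}_j$ be the image of $\mathcal W_j$ in $\mathcal W/\mathcal V$. For any $\mathcal V'\supset\mathcal V$, minimality gives

$$
\sum_j\dim\big(\overline{\mathcal W}_j\cap(\mathcal V'/\mathcal V)\big)=\mu\dim(\mathcal W/\mathcal V)-\sum_j\dim\big((\mathcal W_j+\mathcal V')/\mathcal V'\big)\le\mu\dim(\mathcal V'/\mathcal V).
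$$

Discard the indices with $\overline{\mathcal W}_j=0$. By Lemma 9, we can identify $\mathcal W/\mathcal V$ with $\mathbb R^\nu$ so that the projectors onto the remaining $\overline{\mathcal W}_j$ have load at most $2+p/2$.

The values of $x_{p+1},\dots,x_{p+4}$ span $\mathcal W$. Hence, for $Z$ outside a proper algebraic subset, one of these vectors lies outside $\mathcal V$, and (17) remains a nontrivial relation in the quotient. Such a relation persists when all $\alpha_j$ are multiplied by one invertible matrix, so one exists for a dense set of coefficient tuples. Failure of injectivity is a closed condition, so one exists for all tuples.

Finally, take $n=p+\nu\le p+4N\le2^{8p+2}$ and $\mathcal U_0=\mathbb R^p\oplus0$. Let $P_j$ be an orthonormal basis of $\mathbb R^p\oplus\overline{\mathcal W}_j$. Then $X_j$ has rank $p$, and $E_j=F_j$ is the projector onto $\overline{\mathcal W}_j$. Therefore $\Lambda_E=\Lambda_F\le2+p/2$, while $\sigma_E=\sigma_F=0$ for all data. ∎
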